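\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Cx}{\mathcal{C}^*}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\sff}{\mathsf{f}}
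\newcommand{\sfg}{\mathsf{g}}
\newcommand{\sfh}{\mathsf{h}}
\newcommand{\sfC}{\mathsf{C}}

\begin{document}
\title{Variance- and Gap-Dependent Bounds on\\ Quantum Sample Complexity of Measurement Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns supervised learning from labeled quantum states. The learner must find a measurement whose loss is within $\epsilon$ of the optimal loss $\opt$ of a class $\cC$. Heidari and Szpankowski bounded the sample complexity by $O(V_{\Cx}\epsilon^{-2}\log(|\Cx|/\delta))$, where $\Cx$ is the set of extreme points of the class and $V_{\Cx}$ is a shadow norm that can grow with the dimension. Collective measurements are known to remove the shadow norm, but the resulting bounds still pay at least $\epsilon^{-2}\log|\Cx|$ on every distribution. We improve both of these factors. Let $n_M$ be the sample size at which Bernstein's inequality separates a predictor $M$ from the best one. We show that $O(\max_k n_{M_k}\log(kK/\delta))$ samples suffice, where $M_1,M_2,\dots$ are the $\epsilon$-suboptimal extreme points, hardest first, and $K$ is a known bound on the number of remaining extreme points. In particular, every class with finitely many extreme points is learned from $O((\opt+\epsilon)\epsilon^{-2}\log(|\Cx|/\delta))$ samples, and from $O((\gamma\epsilon)^{-1}\log(|\Cx|/\delta))$ samples under a noise margin $\gamma$. The bounds hold in every dimension and match classical lower bounds up to constants. The proof turns incompatible pairwise comparisons into a single measurement while preserving their exponential moments.
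\end{abstract}

\section{Introduction}
A learner with classical data can evaluate every candidate predictor on the same training set. This is why empirical risk minimization (ERM) learns a class of $m$ predictors from $O(\epsilon^{-2}\log(m/\delta))$ samples. It is also why ERM often needs far fewer. The chance of selecting a given poor predictor decays exponentially, at a rate set by its excess loss and by the variance of its loss relative to the best predictor. The factor $\epsilon^{-2}$ therefore becomes $\epsilon^{-1}$ when the noise is low, and predictors that are far from optimal cost almost nothing \cite{BBL,MN}.

With quantum data the predictors are measurements, and evaluating one of them disturbs the samples needed for the others. The quantum PAC (QPAC) model of \cite{HPS} captures this difficulty. The first bounds in the model were linear in the size of the class when its members are incompatible. Heidari and Szpankowski \cite{HS} then used classical shadows \cite{HKP} to obtain the sample complexity
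\begin{equation}\label{eq:HS}
O\Big(\frac{V_{\Cx}}{\epsilon^2}\log\frac{|\Cx|}{\delta}\Big).
\end{equation}
Here $\Cx$ is the set of extreme points of the class, and $V_{\Cx}$ is the largest squared shadow norm of their centered loss observables.\footnote{We read $V_{\Cx}$ as being at least $1$. The two constant binary predictors have $V_{\Cx}=0$, and choosing between them still takes order $\epsilon^{-2}$ labels.} This factor can be exponential in the number of qubits.

Collective measurements avoid the shadow norm. Recent results on threshold search \cite{COPW} and shadow tomography \cite{JHL,GPSTW} bring the worst-case cost of these two tasks to, or close to, the classical rate $\epsilon^{-2}\log m$. Their guarantees are the same for easy and hard distributions, however. We ask whether the finer guarantees of ERM also survive measurement incompatibility.

\subsection{Main Contributions}

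\noindent\textbf{Bounds on quantum sample complexity.} Let $\Delta_M$ be the excess loss of a predictor $M$. Let $v_M\le1$ be the second moment of the difference between its loss observable and that of the best predictor. Theorem~\ref{thm:main} replaces \eqref{eq:HS} with
\[
O\Big(\max_k\ \frac{v_{M_k}+\Delta_{M_k}}{\Delta_{M_k}^2}\,\log\frac{kK}{\delta}\Big).
\]
Here $M_1,M_2,\dots$ are the extreme points with $\Delta_M\ge\epsilon$, in decreasing order of the displayed ratio, and $K$ is any known upper bound on the number of extreme points with $\Delta_M<\epsilon$. The choice $K=|\Cx|$ is always available. The table lists three consequences. Each is optimal up to a constant, in the sense of Proposition~\ref{prop:lower}.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Distribution & Samples\\ \hline
optimal loss $\opt$, including $\opt=0$ & $O\big((\opt+\epsilon)\,\epsilon^{-2}\log(|\Cx|/\delta)\big)$\\
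noise margin $\gamma$ & $O\big((\gamma\epsilon)^{-1}\log(|\Cx|/\delta)\big)$\\
one competitor at gap $\epsilon$, all others at constant gap ($K=1$) & $O\big(\epsilon^{-2}\log(1/\delta)+\log|\Cx|\big)$
\end{tabular}
\end{center}

\noindent\textbf{QNRM algorithm.} The bound is achieved by \emph{quantum normalized risk minimization} (QNRM). To each extreme point we attach a positive operator which says that no other extreme point beats it on the sample. These operators do not commute, and their sum is not the identity. The main technical result, Proposition~\ref{prop:norm}, normalizes them into a measurement at a controlled cost in every Bernstein-type exponential moment. Unlike the algorithm of \cite{HS}, QNRM measures all samples jointly. It is explicit, but we make no claim about its running time.

\section{Model Formulation}

\noindent\textbf{Notations:} All Hilbert spaces are finite-dimensional and all logarithms are natural. For operators, $\|\cdot\|$ is the operator norm, $\le$ is the positive semidefinite order, and $\ran$ is the range.

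\subsection{Quantum Learning Model}
We use the model of \cite{HPS,HS}. A sample is a state $\ket\phi\in\mathcal H$ together with a label $y$ from a finite set $\mathcal Y$, drawn from an unknown distribution $\cD$. To the learner, each sample is thus a copy of
\[
\rho=\mathbb E_{\cD}\big[\proj\phi\otimes\proj y\big]\qquad\text{on}\qquad \cK=\mathcal H\otimes\mathbb C^{\mathcal Y}.
\]
A predictor is a POVM $M=\{M_{\hat y}:\hat y\in\mathcal Y\}$ on $\mathcal H$. For a loss function $l:\mathcal Y\times\mathcal Y\to[0,1]$, its expected loss is $L(M)=\tr(\rho\cL_M)$, where
\[
\cL_M=\sum_{y,\hat y}l(y,\hat y)\,M_{\hat y}\otimes\proj y,\qquad 0\le\cL_M\le I .
\]
A concept class $\cC$ is a set of predictors, and $\opt=\inf_{M\in\cC}L(M)$.

\begin{definition}[QPAC]
An algorithm $(\epsilon,\delta)$-learns $\cC$ under $\cD$ from $n$ samples if, given $\rho^{\otimes n}$, it returns a predictor $\hat M$ with $L(\hat M)<\opt+\epsilon$ with probability at least $1-\delta$. It is an agnostic QPAC learner if it does so under every $\cD$.
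\end{definition}

Let $\Cx$ be the set of extreme points of the closed convex hull of $\cC$. The hull is compact and $L$ is linear, so $\opt$ is attained on $\Cx$. As in the main theorem of \cite{HS}, we assume that $\Cx$ is finite.

\subsection{Related Works on QERM}
Learners that measure one sample at a time are analyzed in \cite{HPS,PM,MP,HS}. Das and Magner \cite{DM} give examples in which such learners are suboptimal.

For collective measurements, the closest earlier work is on \emph{threshold search}. The task is to find, among $m$ observables, one whose expectation exceeds a given threshold, up to an error $\epsilon$. B\u{a}descu and O'Donnell \cite{BO} solved it with $O(\epsilon^{-2}(\log^2m+\log\frac1\delta)\log\frac1\delta)$ copies. Fanizza, Quek and Rosati \cite{FQR} built a quantum ERM on this method. Chen, O'Donnell, Pelecanos and Wright \cite{COPW} reached the optimal rate for threshold search, which is $O(\epsilon^{-2}\log m)$ for constant $\delta$. We therefore do not regard the worst-case rate $\epsilon^{-2}\log|\Cx|$ as the contribution of this paper. Another route is to estimate all the losses.

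\begin{fact}[\cite{JHL,GPSTW}]
The expectations of $m\ge2$ observables between $0$ and $I$ can all be estimated within $\epsilon$, with probability $1-\delta$, from $O(\epsilon^{-2}\log m\,\log(m/\delta))$ copies of the state. Taking $m=|\Cx|$ gives an agnostic QPAC learner.
\end{fact}

None of these bounds improves when the variances are small or the gaps are large. Our proof does not use them, but it borrows several ideas. The first round of the normalization is a truncated form of the integral pretty good measurement \cite{BT}, which is applied to shadow tomography in \cite{GPSTW}. We control its error by a telescoping sum over the number of copies involved, as in information-theoretic proofs of de Finetti theorems \cite{BH}. Tracking damage by counting disturbed copies is the viewpoint of \cite{COPW}. Alternating amplification with increasingly strict verification is in the spirit of \cite{HMW}, and selection by pairwise tests goes back to Le Cam and Birg\'e \cite{Birge}.

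\section{Main Results}
We first define the comparisons, then state the normalization result, and finally give the algorithm and its guarantees. Throughout, $a=2^q$ is a parameter, with $q\ge1$ an integer. It will be of order $\log(K/\delta)$.

\subsection{Comparing the Empirical Losses}
The learner attaches to each sample an auxiliary \emph{address} register $\mathbb C^{\cW}$. The finite set $\cW$ is specified in Section~\ref{sec:norm} and has a distinguished element $\alpha$. Comparisons use only the samples whose address is $\alpha$. For a Hermitian operator $Y$ on $\cK$, put
\[
\Sigma(Y)=\sum_{k=1}^n\big(Y\otimes\proj\alpha\big)_k\qquad\text{on}\qquad(\cK\otimes\mathbb C^{\cW})^{\otimes n},
\]
where the subscript indicates the tensor factor. Let $\fB$ be the unital algebra generated by these operators.

Let $M,M'\in\Cx$ and $H=\cL_M-\cL_{M'}$. Since $\Sigma(H)$ and $\Sigma(H^2)$ commute, we may define
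\begin{equation}\label{eq:F}
F_{M,M'}=\max_{0\le t\le 1/100}\exp\big(t\Sigma(H)-100t^2\Sigma(H^2)\big)-I\ \ge\ 0,
\end{equation}
where the maximum is taken on each joint eigenspace. This operator measures the evidence that $M$ is worse than $M'$. We combine the evidence against $M$ into
\begin{equation}\label{eq:T}
T_M=\Big(I+e^{-314a}\sum_{M'\in\Cx}F_{M,M'}\Big)^{-1},\qquad\text{and set}\qquad S=I+e^{a/2}\sum_{M\in\Cx}T_M .
\end{equation}
All these operators lie in $\fB$. If they commuted, the learner could measure them together and return $M$ with probability $e^{a/2}T_M/S$. We have not tried to optimize the constants.

\subsection{Concentration bounds}
The next proposition replaces division by $S$ in the noncommutative case.

\begin{proposition}\label{prop:norm}
There are a finite set $\cW\ni\alpha$ and a number $p\in[1/19,1]$, both depending only on $a$, with the following property. For every $n$ and every $S\in\fB$ with $S\ge I$, there are positive linear maps $\Phi,\Phi'$ from $\fB$ to the operators on $\cK^{\otimes n}$ such that
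\begin{equation}\label{eq:complete}
0\le I-\Phi(S)\le e^{-a}\big(I+\Phi'(S)\big),\qquad \Phi'(I)\le 2I,
\end{equation}
and, for every Hermitian $Y$ on $\cK$ with $\|Y\|\le1/10$,
\begin{equation}\label{eq:mgf}
(\Phi+\Phi')\big(e^{\Sigma(Y)}\big)\le e^{307a}\big(I+p(Y+10Y^2)\big)^{\otimes n}.
\end{equation}
\end{proposition}

The proof is in Section~\ref{sec:norm}. Two features of the statement lead to the two improvements over \eqref{eq:HS}. The second-order term in \eqref{eq:mgf} is the operator $Y^2$ rather than the number $\|Y\|^2$, and this gives the dependence on variances. No upper bound on $S$ is assumed, and this removes $|\Cx|$ from the logarithm.

\subsection{Selecting an extreme point}

\begin{definition}
Fix $M^*\in\Cx$ with $L(M^*)=\opt$. For $M\in\Cx$, let
\[
\Delta_M=L(M)-\opt,\qquad v_M=\tr\big(\rho(\cL_M-\cL_{M^*})^2\big),\qquad n_M=\frac{v_M+\Delta_M}{\Delta_M^2},
\]
with $n_M=\infty$ if $\Delta_M=0$.
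\end{definition}

By Bernstein's inequality, order $n_M$ samples suffice to tell that $M$ is worse than $M^*$ if they are spent on this comparison alone. The algorithm is not given any of these quantities, nor $\epsilon$.

\begin{algorithm}[h]
\caption{QNRM}\label{alg}
\DontPrintSemicolon
\KwIn{$\Cx$, an integer $K\ge1$, a confidence parameter $\delta$, and $n$ samples.}
Let $a$ be the least power of two with $a\ge2\log(28K/\delta)$.\;
Form $T_M$ and $S$ as in \eqref{eq:T}, and take $\Phi$ from Proposition~\ref{prop:norm}.\;
Measure the samples with $E_M=e^{a/2}\Phi(T_M)$, $M\in\Cx$, and $E_\perp=I-\sum_ME_M$.\;
\Return the outcome, or an arbitrary element of $\Cx$ if the outcome is $\perp$.\;
\end{algorithm}

Step 3 is a valid measurement, because $E_\perp=\Phi(I)+(I-\Phi(S))\ge0$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ for which the following holds. Let $\Cx$ be finite, $\epsilon>0$ and $0<\delta\le1/2$. Let $\cD$ be any distribution under which at most $K$ extreme points have $\Delta_M<\epsilon$. List the other extreme points as $M_1,M_2,\dots$ so that $n_{M_1}\ge n_{M_2}\ge\cdots$. Then QNRM $(\epsilon,\delta)$-learns $\cC$ under $\cD$ whenever
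\begin{equation}\label{eq:main}
n\ \ge\ C\max_k\ n_{M_k}\log\frac{kK}{\delta}.
\end{equation}
\end{theorem}

Both corollaries below take $K=|\Cx|$. They are therefore achieved by one measurement, with no knowledge of $\opt$ or of the margin.

\begin{corollary}\label{cor:opt}
Under every distribution, QNRM $(\epsilon,\delta)$-learns $\cC$ from
$O\big(\frac{\opt+\epsilon}{\epsilon^2}\log\frac{|\Cx|}{\delta}\big)$
samples.
\end{corollary}
\begin{proof}
We have $(\cL_M-\cL_{M^*})^2\le2\cL_M^2+2\cL_{M^*}^2\le2\cL_M+2\cL_{M^*}$. Hence $v_M\le4\,\opt+2\Delta_M$, and $n_M\le(4\,\opt+3\epsilon)/\epsilon^2$ when $\Delta_M\ge\epsilon$.
\end{proof}

The second corollary uses an operator form of Massart's noise condition \cite{MN}. It gives the rate $1/\epsilon$ even when $\opt$ is large.

\begin{corollary}\label{cor:margin}
Consider binary labels with the $0$--$1$ loss. Write $\rho=\rho_0\otimes\proj0+\rho_1\otimes\proj1$, and let $P$ project onto the positive eigenspaces of $Z=\rho_1-\rho_0$. Suppose that $|Z|\ge\gamma(\rho_0+\rho_1)$ for some $\gamma\in(0,1]$, and that $\cC$ contains the predictor $\{I-P,P\}$. Then QNRM $(\epsilon,\delta)$-learns $\cC$ from
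$O\big(\frac{1}{\gamma\epsilon}\log\frac{|\Cx|}{\delta}\big)$
samples.
\end{corollary}
\begin{proof}
The predictor $\{I-P,P\}$ is optimal. It is extreme because it is projective, so we may take it as $M^*$. For $M=\{I-B,B\}$, the relations $B^2\le B$ and $|Z|(2P-I)=Z$ give
\[
\gamma v_M\le\tr\big(|Z|(B-P)^2\big)\le\tr\big(|Z|(B+P-BP-PB)\big)=\tr\big(Z(P-B)\big)=\Delta_M .
\]
Thus $n_M\le2/(\gamma\epsilon)$ when $\Delta_M\ge\epsilon$.
\end{proof}

\begin{remark}
The samples enter the proof only through the operator inequality \eqref{eq:mgf}. Theorem~\ref{thm:main} therefore also holds for independent samples in different states, with $\rho$ equal to their average. In particular, QNRM approximately minimizes the empirical loss of any fixed training set, which is the kind of task studied in \cite{FQR}.
\end{remark}

The bounds are tight already for classical data. Let $\mathcal H$ have an orthonormal basis indexed by $\{0,1\}^m\cup\{\star\}$, with $m\ge2$. Let $\cC_m$ consist of $m$ predictors, indexed by $0\le k<m$. The $k$th one measures in this basis and outputs $x_k$ on a string $x$ and $0$ on $\star$. We use the $0$--$1$ loss.

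\begin{proposition}\label{prop:lower}
Let $\delta\le1/8$ and $0<4\epsilon\le v\le1$.
\begin{enumerate}
\item[(i)] There is a family of distributions, each with $\opt=(v-4\epsilon)/2$ and satisfying the conditions of Corollary~\ref{cor:margin} with $\gamma=4\epsilon/v$, on which every $(\epsilon,\delta)$-learner for $\cC_m$ needs $\Omega(v\epsilon^{-2}\log(m/\delta))$ samples.
\item[(ii)] Let $\epsilon\le\Delta_1\le\dots\le\Delta_{m-1}\le v/4$. There is a family of distributions, each with excess losses $0,\Delta_1,\dots,\Delta_{m-1}$ in some order and with all $v_M\le v$, on which every $(\epsilon,\delta)$-learner with outputs in $\cC_m$ needs $\Omega(\max_kv\Delta_k^{-2}\log(k/\delta))$ samples.
\end{enumerate}
\end{proposition}

Part (i) matches both corollaries. Part (ii) matches Theorem~\ref{thm:main} with $K=1$, for every such sequence of gaps. Both are standard classical arguments, included for completeness.

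\section{Proof of the main results}
\subsection{Proof of Proposition \ref{prop:norm}}\label{sec:norm}
Each address register starts in a fixed superposition. Disturbing the samples at one address destroys their coherence with an untouched address, and an interference test detects this without any knowledge of $\rho$. We first normalize $S$ so that a small test of this kind passes with constant probability. Each later round conditions on passing the current test and normalizes again. This squares our bound on the failure probability of the next, larger test. Passing the last test implies \eqref{eq:mgf}.

\subsubsection{Addresses}
Put $w_0=1$ and $w_i=\sqrt{2^ia}$ for $1\le i\le q$, so that $w_0\le w_1\le\dots\le w_q=a$. The set $\cW$ consists of the following addresses $\omega$, with weights $\mu(\omega)$:
\begin{itemize}
\item $\alpha$, of weight $a$;
\item $\sfg_1,\dots,\sfg_{4a}$, each of weight $1$;
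\item $\sfc_i,\sfd_i,\sff_i,\sfh_i$, each of weight $w_i$, for $0\le i\le q$.
\end{itemize}
Since $\sum_iw_i\le a/(1-2^{-1/2})$, the total weight $\mu(\cW)$ is at most $19a$. Set $p=a/\mu(\cW)$.

We identify a function $\xi:\cW\to\cK$ with the vector $\sum_\omega\sqrt{\mu(\omega)}\,\xi(\omega)\otimes\ket\omega$, so that $\|\xi\|^2=\sum_\omega\mu(\omega)\|\xi(\omega)\|^2$. Let $\iota$ be the isometry that sends $y\in\cK$ to the constant function $y/\sqrt{\mu(\cW)}$, and let $\cJ=\iota^{\otimes n}$.

An operator $T$ on $\cK\otimes\mathbb C^{\cW}$ \emph{acts on} $X\subseteq\cW$ if it is the direct sum of an operator on $\cK\otimes\mathbb C^X$ and the identity on $\cK\otimes\mathbb C^{\cW\setminus X}$. Let $\fA(X)$ be the linear span of $T^{\otimes n}$ over all such $T$. It is a finite-dimensional unital $*$-algebra, and hence it is closed under functional calculus. It grows with $X$, and the algebras of disjoint sets commute. Since $e^{\Sigma(Y)}=(e^{Y\otimes\proj\alpha})^{\otimes n}$, we have $\fB\subseteq\fA(\{\alpha\})$.

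Let $p_X$ be the orthogonal projection onto the functions that are constant on $X$. It replaces the values on $X$ by their weighted average. Put $P_X=p_X^{\otimes n}\in\fA(X)$. These projections decrease as $X$ grows. We use two rules repeatedly.
\begin{itemize}
\item[(R1)] Let $T,T'\ge0$, where $T'$ acts on $\cW\setminus X$. If $\langle\xi,T\xi\rangle\le\langle\xi,T'\xi\rangle$ for all $\xi$ constant on $X$, then $P_XT^{\otimes n}P_X\le (T')^{\otimes n}$. Indeed, $0\le p_XTp_X\le p_XT'p_X\le T'$, and tensor powers preserve the order of positive operators.
\item[(R2)] Let $\Psi(B)$ be a sum or integral of terms $V^\dagger BV$, with Kraus operators $V\in\fA(X)$. If $0\le G\in\fA(\cW\setminus X)$, then $\Psi(G)=G^{1/2}\Psi(I)G^{1/2}\le\|\Psi(I)\|\,G$.
\end{itemize}
Finally, for $0\le i\le q$ and $0\le j\le 4a$, define
\begin{gather*}
\sfC_i=\{\sfc_i,\dots,\sfc_q\},\qquad U_j=\{\alpha\}\cup\sfC_0\cup\{\sfg_1,\dots,\sfg_j\},\\
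X_0=U_{4a}\cup\{\sfd_0,\dots,\sfd_q\},\qquad X_{i+1}=X_i\cup\{\sff_i,\sfh_i\},
\end{gather*}
and write $Q_i=P_{X_i}$. Note that $X_{q+1}=\cW$ and $Q_{q+1}=\cJ\cJ^\dagger$.

\subsubsection{The interference tests}
Let $b_i$ be the projection onto $\cK\otimes(\ket{\sfc_i}-\ket{\sff_i})$, so that
\[
\langle\xi,b_i\xi\rangle=\tfrac{w_i}{2}\|\xi(\sfc_i)-\xi(\sff_i)\|^2 .
\]
Let $N_i$ be the sum of $b_i$ over the $n$ tensor factors. Then $x^{N_i}=(I+(x-1)b_i)^{\otimes n}$ for $x>0$. Put $r_0=1$ and $r_{i+1}=r_i+\sqrt{10\cdot2^i/w_i}$ for $0\le i<q$. Then
\[
r_q\le1+\sqrt{10}\sum_{k\ge0}2^{-k/4}\le21 .
\]
The $i$th test is the spectral projection $\Pi_i=\mathbf 1\{N_i\le w_ir_i^2\}$. It lies in $\fA(\{\sfc_i,\sff_i\})$, so the tests commute with each other. For $i<q$, define $g_i$ by
\[
\langle\xi,g_i\xi\rangle=\|\xi\|^2+w_i\|\xi(\sff_i)-\xi(\sff_{i+1})\|^2,
\]
and let $G_i=g_i^{\otimes n}\in\fA(\{\sff_i,\sff_{i+1}\})$. For Hermitian $Y$, let $G_Y=\big(I+(Y+10Y^2)\otimes\proj{\sff_q}\big)^{\otimes n}$, a positive element of $\fA(\{\sff_q\})$.

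\begin{lemma}\label{lem:tests}
Let $0\le i<q$ and $\|Y\|\le1/10$.
\begin{enumerate}
\item[(a)] For $P=P_{\{\sfc_i,\sfc_{i+1}\}}$, we have $P\,\Pi_i(I-\Pi_{i+1})P\le e^{-4\cdot2^i}G_i$.
\item[(b)] For $P=P_{\{\sfh_i,\sff_{i+1}\}}$, we have $P\,Q_{i+1}G_iQ_{i+1}P\le I$.
\item[(c)] For $P=P_{\{\alpha,\sfc_q\}}$, we have $P\,e^{\Sigma(Y)}\Pi_qP\le2^{441a}G_Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $d=r_{i+1}-r_i$ and $\lambda=5r_i/(2d)$, and let
\[
s=\frac{w_i}{w_{i+1}(\lambda+3/2)},\qquad s'=\frac1{\lambda+1}.
\]
Since $N_i$ and $N_{i+1}$ commute,
\[
\Pi_i(I-\Pi_{i+1})\le(1+s)^{N_{i+1}-w_{i+1}r_{i+1}^2}(1-s')^{N_i-w_ir_i^2}=\eta\,(I+sb_{i+1}-s'b_i)^{\otimes n},
\]
where $\eta=(1+s)^{-w_{i+1}r_{i+1}^2}(1-s')^{-w_ir_i^2}$. We have $\log(1+s)\ge s/(1+s)$, $-\log(1-s')\le1/\lambda$ and $w_{i+1}\ge w_i$. Therefore
\[
\log\eta\le-w_i\Big(\frac{r_{i+1}^2}{\lambda+5/2}-\frac{r_i^2}{\lambda}\Big)=-\frac25w_id^2=-4\cdot2^i .
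\]
Suppose $\xi(\sfc_i)=\xi(\sfc_{i+1})$. Put $y=\xi(\sfc_i)-\xi(\sff_i)$ and $z=\xi(\sff_i)-\xi(\sff_{i+1})$. By Cauchy--Schwarz,
\[
s\langle\xi,b_{i+1}\xi\rangle=\frac{w_i}2\,\frac{\|y+z\|^2}{\lambda+3/2}\le\frac{w_i}2\Big(\frac{\|y\|^2}{\lambda+1}+2\|z\|^2\Big)=s'\langle\xi,b_i\xi\rangle+w_i\|z\|^2 .
\]
Now apply (R1) with $T=I+sb_{i+1}-s'b_i$ and $T'=g_i$.

(b) Suppose $\xi(\sfh_i)=\xi(\sff_{i+1})$, and let $\zeta=p_{X_{i+1}}\xi$. Then $\zeta(\sff_i)=\zeta(\sfh_i)$. Since $\sff_{i+1}\notin X_{i+1}$, also $\zeta(\sff_{i+1})=\xi(\sfh_i)$. Hence
\[
\langle\zeta,g_i\zeta\rangle=\|\zeta\|^2+w_i\|\zeta(\sfh_i)-\xi(\sfh_i)\|^2\le\|\zeta\|^2+\|\zeta-\xi\|^2=\|\xi\|^2 .
\]
Apply (R1) with $T=p_{X_{i+1}}g_ip_{X_{i+1}}$ and $T'=I$.

(c) Let $\tilde Y=e^Y-I$. For real $|x|\le1/10$ we have $|e^x-1|\le1.06|x|$ and $e^x-1\le x+x^2$. Thus $\|\tilde Y\|\le1/8$ and $\tilde Y+8\tilde Y^2\le Y+10Y^2$. Since $\Pi_q\le2^{441a-N_q}$, and both sides commute with $\Sigma(Y)$,
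\[
e^{\Sigma(Y)}\Pi_q\le2^{441a}\,T^{\otimes n},\qquad T=I+\tilde Y\otimes\proj\alpha-\tfrac12b_q\ge0 .
\]
Suppose $\xi(\alpha)=\xi(\sfc_q)=y+z$, where $y=\xi(\sff_q)$. These three addresses have weight $a$, so
\begin{align*}
\frac{\langle\xi,T\xi\rangle-\|\xi\|^2}{a}&=\langle y+z,\tilde Y(y+z)\rangle-\tfrac14\|z\|^2\\
&\le\langle y,\tilde Yy\rangle+2\|\tilde Yy\|\|z\|-\tfrac18\|z\|^2\le\langle y,(\tilde Y+8\tilde Y^2)y\rangle .
\end{align*}
Apply (R1) with $T'=I+(Y+10Y^2)\otimes\proj{\sff_q}$.
\end{proof}

\subsubsection{The first round}
For $0\le j\le4a$ and $t>0$, put
\[
P_j=P_{U_j},\qquad S_j=P_jSP_j,\qquad R_j(t)=P_j(S_j+t)^{-1}.
\]
These are Hermitian elements of $\fA(U_j)$. Integrating on each eigenspace of $S_j$ gives
\begin{equation}\label{eq:resolvent}
\int_0^{e^a}R_j(t)SR_j(t)\,dt=P_j-S_j(S_j+e^a)^{-1}.
\end{equation}
Let $\Theta$ be the unitary that exchanges $\sfc_i$ with $\sfd_i$, for all $i$ and in every tensor factor. It commutes with $S$. Exchanged addresses have equal weights, so $\Theta Q_0=Q_0$. Define
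\[
\Phi_0(B)=\frac1{4a}\sum_{j=1}^{4a}\int_0^{e^a}Q_0R_j(t)BR_j(t)Q_0\,dt,\qquad
W=\frac1{4a}\sum_{j=1}^{4a}\Theta S_j(S_j+e^a)^{-1}\Theta .
\]
The operator $W\ge0$ is the mass lost by truncating the integral. Conjugation by $\Theta$ places it in $\fA(X_0\setminus\sfC_0)$, where it commutes with every test. By \eqref{eq:resolvent}, the map
\[
\Psi_0(B)=\Phi_0(S^{1/2}BS^{1/2})+Q_0W^{1/2}BW^{1/2}Q_0
\]
satisfies $\Psi_0(I)=Q_0$. Its Kraus operators are multiples of $S^{1/2}R_j(t)Q_0$ and $W^{1/2}Q_0$, which lie in $\fA(X_0)$. Their ranges lie in $\ran P_{\sfC_0}$, because $P_{\sfC_0}$ commutes with $S$ and $W$ and dominates $P_j$ and $Q_0$.

\begin{lemma}\label{lem:first}
$\|Q_1\Psi_0(I-\Pi_0)Q_1\|\le1/e$.
\end{lemma}

\begin{proof}
Let $u\in\ran Q_1$ be a unit vector. For $\omega\in\{\sfc_0,\sfg_1,\dots,\sfg_{4a}\}$, put $Z_\omega=I-P_{\{\omega,\sff_0\}}$. Then $Z_\omega u=0$, and $Z_\omega$ commutes with $S$. Also $I-\Pi_0\le\mathbf 1\{N_0>0\}=Z_{\sfc_0}$, and $Z_{\sfc_0}$ commutes with $W$. Writing $u_j=R_j(t)u$, we obtain
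\begin{equation}\label{eq:firstfail}
\langle u,\Psi_0(I-\Pi_0)u\rangle\le\frac1{4a}\int_0^{e^a}\sum_{j=1}^{4a}\langle u_j,SZ_{\sfc_0}u_j\rangle\,dt .
\end{equation}

Fix $t$ and consider the inner product $\langle x,y\rangle_t=\langle x,(S+t)y\rangle$. For $x\in\ran P_j$ we have $\langle x,u_j\rangle_t=\langle x,u\rangle$. Since $u_j\in\ran P_j\subseteq\ran P_{j-1}$, it follows that $\langle u_j,u_{j-1}\rangle_t=\langle u_j,u\rangle=\|u_j\|_t^2$. Hence
\[
\|u_j-u_{j-1}\|_t^2=\|u_{j-1}\|_t^2-\|u_j\|_t^2 .
\]
The addresses $\sfc_0$ and $\sfg_j$ both have weight $1$ and belong to $U_j$. The unitary that exchanges them in every tensor factor therefore fixes $u_j$. It commutes with $S$ and conjugates $Z_{\sfc_0}$ to $Z_{\sfg_j}$. Moreover $Z_{\sfg_j}u_{j-1}=0$, because $Z_{\sfg_j}$ commutes with $R_{j-1}(t)\in\fA(U_{j-1})$. As $Z_{\sfg_j}$ is an orthogonal projection for $\langle\cdot,\cdot\rangle_t$,
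\[
\langle u_j,SZ_{\sfc_0}u_j\rangle=\langle u_j,SZ_{\sfg_j}u_j\rangle\le\|Z_{\sfg_j}(u_j-u_{j-1})\|_t^2\le\|u_{j-1}\|_t^2-\|u_j\|_t^2 .
\]
The sum over $j$ is thus at most $\|u_0\|_t^2=\langle u,R_0(t)u\rangle\le1/(1+t)$, where we used $S\ge I$. So \eqref{eq:firstfail} is at most $\log(1+e^a)/(4a)\le1/e$.
\end{proof}

\subsubsection{The later rounds}
Starting from $\Psi_0$, define recursively
\[
D_i=Q_{i+1}\Psi_i(I-\Pi_i)Q_{i+1},\qquad A_i=(I-D_i)^{-1/2}Q_{i+1},\qquad\Psi_{i+1}(B)=A_i\Psi_i(\Pi_iB\Pi_i)A_i .
\]
The next lemma shows in particular that $A_i$ is well defined. It is Hermitian, since $D_i$ commutes with $Q_{i+1}$.

\begin{lemma}\label{lem:rounds}
For $0\le i\le q$:
\begin{enumerate}
\item[(a)] $\Psi_i(I)=Q_i$, and $\Psi_i$ has Kraus operators in $\fA(X_i)$ whose ranges lie in $\ran P_{\sfC_i}$;
\item[(b)] $\|D_i\|\le e^{-2^i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $i=0$ was proved above. Assume both claims for some $i<q$.

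For (a), we have $\Psi_{i+1}(I)=A_i(Q_{i+1}-D_i)A_i=Q_{i+1}$. The new Kraus operators are $\Pi_iVA_i\in\fA(X_{i+1})$, where $V$ is a Kraus operator of $\Psi_i$. The projection $P_{\sfC_{i+1}}$ commutes with $\Pi_i$ and fixes $\ran V$, which gives the claim about ranges.

For (b), put $\theta=e^{-2\cdot2^i}$ and define a seminorm by $|x|^2=\langle x,\Psi_i(\Pi_i(I-\Pi_{i+1}))x\rangle$. Then $\|D_{i+1}\|^{1/2}$ is the maximum of $|A_iu|$ over unit vectors $u\in\ran Q_{i+2}$. The seminorm satisfies
\begin{equation}\label{eq:semi}
|x|\le\|x\|\qquad\text{and}\qquad|x|^2\le\theta^2\langle x,\Psi_i(G_i)x\rangle\le\theta^2\langle x,G_ix\rangle .
\end{equation}
The first bound holds because $\Psi_i(I)\le I$. The second uses the range condition in (a) with Lemma~\ref{lem:tests}(a), and then (R2).

Fix such a $u$. For $0\le s\le1/2$ we have $0\le(1-s)^{-1/2}-1-s/2\le s^2$. Hence
\[
A_iu=Q_{i+1}x+x',\qquad x=u+\tfrac12\Psi_i(I-\Pi_i)u,\qquad\|x\|\le\tfrac32,\qquad\|x'\|\le\|D_i\|^2\le\theta .
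\]
The operator $\Psi_i(I-\Pi_i)$ lies in $\fA(X_i\cup\{\sff_i\})$, so it commutes with $P_{\{\sfh_i,\sff_{i+1}\}}$. This projection fixes $u$, and therefore it fixes $x$. By \eqref{eq:semi} and Lemma~\ref{lem:tests}(b), $|Q_{i+1}x|\le\theta\|x\|$. We conclude that $|A_iu|\le\frac52\theta\le e^{-2^i}$, which gives $\|D_{i+1}\|\le e^{-2^{i+1}}$.
\end{proof}

\subsubsection{The maps $\Phi$ and $\Phi'$}
Let $A=A_0A_1\cdots A_{q-1}\in\fA(X_q)$ and $\Pi=\Pi_0\Pi_1\cdots\Pi_q$. By Lemma~\ref{lem:rounds}(b),
$\|A\|^2\le\prod_{i\ge0}(1-e^{-2^i})^{-1}\le2$.
For $B\in\fB$, define
\[
\Phi(B)=\cJ^\dagger A^\dagger\Phi_0(B\Pi)A\cJ,\qquad\Phi'(B)=\cJ^\dagger A^\dagger Q_0B\Pi Q_0A\cJ .
\]
The projection $\Pi$ commutes with $\fB$. So both maps are positive, and $\Phi'(I)\le2I$.

We now prove the rest of \eqref{eq:complete}. Unrolling the recursion gives $\Psi_q(\Pi_q)=A^\dagger\Psi_0(\Pi)A$. Also $\Psi_0(\Pi)=\Phi_0(S\Pi)+Q_0W\Pi Q_0$ and $\cJ^\dagger\Psi_q(\Pi_q)\cJ=I-\cJ^\dagger D_q\cJ$. Hence
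\[
I-\Phi(S)=\cJ^\dagger D_q\cJ+\cJ^\dagger A^\dagger Q_0W\Pi Q_0A\cJ .
\]
Both terms are positive, and the first is at most $e^{-a}I$. For the second, let $P_j'=\Theta P_j\Theta$. Then
\[
W\le\frac{e^{-a}}{4a}\sum_{j=1}^{4a}P_j'SP_j' .
\]
The operators $W$, $S$ and $P_j'$ commute with $\Pi$, and $P_j'Q_0=Q_0$. Thus $Q_0W\Pi Q_0\le e^{-a}Q_0S\Pi Q_0$, and the second term is at most $e^{-a}\Phi'(S)$.

To prove \eqref{eq:mgf}, let $\Psi$ be either $B\mapsto A^\dagger\Phi_0(B)A$ or $B\mapsto A^\dagger Q_0BQ_0A$. Its Kraus operators lie in $\fA(X_q)$, and their ranges lie in $\ran P_{\{\alpha,\sfc_q\}}$. Since $\Phi_0(I)\le\Phi_0(S)\le I$, we have $\|\Psi(I)\|\le2$. Recall that $\sff_q\notin X_q$. By Lemma~\ref{lem:tests}(c) and (R2),
\[
\Psi\big(e^{\Sigma(Y)}\Pi\big)\le\Psi\big(e^{\Sigma(Y)}\Pi_q\big)\le2^{441a}\,\Psi(G_Y)\le2\cdot2^{441a}G_Y .
\]
Finally, $\cJ^\dagger G_Y\cJ=(I+p(Y+10Y^2))^{\otimes n}$, and $4\cdot2^{441a}\le e^{307a}$ because $a\ge2$. This proves Proposition~\ref{prop:norm}.\qed

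\subsection{Proof of Theorem \ref{thm:main}}
Put $\nu=pn$. For $B\in\fB$, write $\langle B\rangle=\tr\big(\rho^{\otimes n}(\Phi+\Phi')(B)\big)$. This is a positive linear functional, and by \eqref{eq:mgf},
\begin{equation}\label{eq:scalar}
\big\langle e^{\Sigma(Y)}\big\rangle\le e^{307a}\exp\big(\nu\tr(\rho(Y+10Y^2))\big)\qquad\text{whenever }\|Y\|\le1/10 .
\end{equation}
Let $\beta_M=\exp(-\nu/(560\,n_M))$. The following lemma says that $M^*$ beats each poor predictor and is not beaten by it.

\begin{lemma}\label{lem:compare}
For every $M\in\Cx$,
\[
\big\langle(I+F_{M,M^*})^{-1}\big\rangle\le e^{307a}\beta_M\qquad\text{and}\qquad\big\langle F_{M^*,M}\big\rangle\le e^{313a}\beta_M .
\]
\end{lemma}

\begin{proof}
Write $H=\cL_M-\cL_{M^*}$, so that $\|H\|\le1$, $\tr(\rho H)=\Delta_M=:\Delta$ and $\tr(\rho H^2)=v_M=:v$. Let $t_*=\Delta/(280(v+\Delta))$, with $t_*=0$ if $\Delta=0$. Then
\[
t_*\le1/280,\qquad t_*v\le\Delta/280,\qquad\beta_M=e^{-\nu t_*\Delta/2}.
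\]

By \eqref{eq:F}, $(I+F_{M,M^*})^{-1}\le e^{\Sigma(Y)}$ for $Y=-t_*H+100t_*^2H^2$. Here $Y^2\le4t_*^2H^2$, so
\[
\tr\big(\rho(Y+10Y^2)\big)\le-t_*\Delta+140t_*^2v\le-t_*\Delta/2 .
\]
The first claim now follows from \eqref{eq:scalar}.

For the second claim, let $\tau=\min\{1/100,\max\{t_*,(\nu v)^{-1/2}\}\}$, with $\tau=1/100$ if $v=0$. Put $t_k=2^k\tau$ and $Y_k=-t_kH-25t_k^2H^2$. Then
\begin{equation}\label{eq:dyadic}
F_{M^*,M}\le e^{-\tau\Sigma(H)}+\sum_{k\ge1:\ t_{k-1}<1/100}e^{\Sigma(Y_k)} .
\end{equation}
To check this, fix a joint eigenspace of $\Sigma(H)$ and $\Sigma(H^2)$. If $\Sigma(H)\ge0$ there, the left side vanishes. Otherwise the first term covers the values $t\le\tau$ in \eqref{eq:F}, and the $k$th term of the sum covers $t_{k-1}<t\le t_k$.

We apply \eqref{eq:scalar} to each term of \eqref{eq:dyadic}. Since $\tau\ge t_*$ and $\nu v\tau^2\le\nu vt_*^2+1$, the exponent for the first term is
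\[
\nu(-\tau\Delta+10\tau^2v)\le-\nu t_*\Delta/2+10 .
\]
If the sum is not empty, then $\nu v\tau^2\ge1$. Its terms have $t_k\le1/50$, and hence $Y_k^2\le\frac94t_k^2H^2$. The exponent for the $k$th term is therefore at most
\[
\nu(-t_k\Delta-2t_k^2v)\le-\nu t_*\Delta-2\cdot4^k .
\]
Adding up, $\langle F_{M^*,M}\rangle\le(e^{10}+1)e^{307a}\beta_M\le e^{313a}\beta_M$.
\end{proof}

Let $\pi_M=\min\{1,e^{622a}\beta_M\}$. Note that $\beta_M\le\pi_M$ and $\pi_{M^*}=1$. Inversion reverses the order of positive definite operators, so
\[
T_M\le\big(I+e^{-314a}F_{M,M^*}\big)^{-1}\le e^{314a}(I+F_{M,M^*})^{-1}.
\]
Lemma~\ref{lem:compare} gives $\langle T_M\rangle\le e^{621a}\beta_M$. Hence the measurement in Step 3 satisfies
\begin{equation}\label{eq:probM}
\Pr[\text{outcome }M]\le\pi_M .
\end{equation}
Since $\Phi'(T_M)\le\Phi'(I)\le2I$, we also have $\tr(\rho^{\otimes n}\Phi'(T_M))\le2\pi_M$.

Next we bound the two parts of $E_\perp=\Phi(I)+(I-\Phi(S))$. By \eqref{eq:T}, we have $I\le T_{M^*}+e^{-314a}\sum_MF_{M^*,M}$ and $\Phi(T_{M^*})\le e^{-a/2}\Phi(S)\le e^{-a/2}I$. With Lemma~\ref{lem:compare}, this gives
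\[
\tr\big(\rho^{\otimes n}\Phi(I)\big)\le e^{-a/2}+e^{-a}\sum_M\beta_M .
\]
By \eqref{eq:complete},
\[
\tr\big(\rho^{\otimes n}(I-\Phi(S))\big)\le e^{-a}\Big(3+2e^{a/2}\sum_M\pi_M\Big).
\]
Since $\sum_M\pi_M\ge1$, the choice of $a$ in Step 1 yields
\begin{equation}\label{eq:probperp}
\Pr[\text{outcome}\perp]\le7e^{-a/2}\sum_M\pi_M\le\frac{\delta}{4K}\sum_M\pi_M .
\end{equation}

It remains to use \eqref{eq:main}. We have $a\le4\log(28K/\delta)\le24\log(K/\delta)$ and $\nu\ge n/19$. With $C=19\cdot560\cdot(622\cdot24+3)$, it follows that
\[
\pi_{M_k}\le\Big(\frac{\delta}{kK}\Big)^3\le\frac{\delta}{4k^3}.
\]
Thus $\sum_k\pi_{M_k}\le\delta/2$ and $\sum_M\pi_M\le K+1$. The algorithm can fail only if the outcome is $\perp$ or one of the $M_k$. By \eqref{eq:probM} and \eqref{eq:probperp}, this has probability at most $\delta/2+\delta(K+1)/(4K)\le\delta$.\qed

\subsection{Proof of Proposition \ref{prop:lower}}
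In both families, a sample is $(\ket\star,0)$ with probability $1-v$. Otherwise it is $(\ket x,y)$, with $(x,y)$ distributed as described below. The samples are basis states, so any quantum learner acts on them as a randomized classical algorithm. We use the inequalities of Fano and Le Cam \cite{Tsybakov}.

(i) Under $\cD_k$, let $x$ be uniform and let $y=x_k$ with probability $(1+\gamma)/2$. The $k$th predictor is then the optimal predictor of Corollary~\ref{cor:margin}, the margin is $\gamma$, and $\opt=v(1-\gamma)/2$. An arbitrary predictor that outputs $1$ on $\ket x$ with probability $g(x)$ has excess loss at least $4\epsilon\,\mathbb E|g(x)-x_k|$. Since $\mathbb E|x_j-x_k|=1/2$ for $j\ne k$, this is less than $\epsilon$ for at most one $k$. A learner therefore identifies $k$ with probability at least $1-\delta$.

Each $\cD_k$ has relative entropy at most $v\gamma^2$ with respect to the distribution obtained by setting $\gamma=0$. Fano's inequality gives
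\[
nv\gamma^2\ge(1-\delta)\log m-\log2 .
\]
The Bhattacharyya coefficient of $\cD_0$ and $\cD_1$ is $1-\frac v2(1-\sqrt{1-\gamma^2})\ge e^{-v\gamma^2}$. Le Cam's inequality gives $2\delta\ge\frac12e^{-2nv\gamma^2}$. For $\delta\le1/8$, the two bounds together imply $nv\gamma^2=\Omega(\log(m/\delta))$. This is the claim, because $v\gamma^2=16\epsilon^2/v$.

(ii) Put $\Delta_0=0$. Let $y$ be uniform, and let $x_k\ne y$ with probability $1/4+\Delta_k/v$, independently over $k$. The family consists of this distribution and its images under permutations of the coordinates. All predictors agree on $\star$, so $v_M\le v$.

Fix $k\ge1$. Under the unpermuted distribution, some $j\in\{1,\dots,k\}$ is returned with probability at most $\delta/k$. After coordinates $0$ and $j$ are exchanged, $j$ is returned with probability at least $1-\delta$. All flip probabilities lie in $[1/4,1/2]$, so the relative entropy between the two distributions is at most $6\Delta_k^2/v$. By data processing,
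\[
\frac{6n\Delta_k^2}{v}\ge(1-\delta)\log\frac k\delta-\log2\ge\frac12\log\frac k\delta .
\]
Maximizing over $k$ completes the proof.\qed

\section*{Conclusion}
For classes with finitely many extreme points, the main distribution-dependent guarantees of classical ERM carry over to incompatible measurements, with constants that do not depend on the dimension. They include the rate $1/\epsilon$ under low noise and a logarithmic cost that depends on the rank of each competitor rather than on the size of the class. Three questions remain. The gap-dependent bound takes $K$ as an input, whereas classical ERM needs no such parameter. We have not studied efficient implementations of the measurement. Finally, QNRM selects one predictor without estimating all the losses, so it does not settle whether shadow tomography is possible with $O(\epsilon^{-2}\log m)$ copies.

\end{document}
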